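# Noisy Subspace Clustering with Adversarial Outliers: The Sharp Tradeoff Between Affinity and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact clustering of noisy points from a union of subspaces when an adversary, having seen the data, adds outliers. The number of subspaces and their dimensions are unknown. Let $\alpha$ be the largest affinity, $\nu=\sigma(1+\sigma)\sqrt{d_{\max}/m}$ the noise level, and $\beta<1$ the number of outliers divided by the smallest cluster size. Heckel and Bölcskei proved that, without outliers, thresholding makes no false connections if $\alpha+\nu/\sqrt{\log N}\le 1/(12\log N)$. For boundedly many clusters of comparable size, sampled densely enough and with $\log N\ll d_l\ll m$, we show that exact recovery has the sharp threshold $\alpha+2\nu\tan(\pi\beta/4)=1$. It is attained in polynomial time given polynomially many points. For arbitrary dimensions and any number of subspaces, a cubic-time thresholding algorithm achieves exact recovery for every $\beta<1$ under the condition of Heckel and Bölcskei, up to a constant factor.

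## 1 Introduction

Consider $N$ points in $\mathbb R^m$, each a noisy observation of a vector from one of $L$ unknown subspaces, mixed with points that follow no model. The task of subspace clustering is to determine $L$ and to group the $N$ inliers by subspace.

Thresholding-based subspace clustering (TSC) links each point to the $q$ points most correlated with it. The main theorem of Heckel and Bölcskei [1, Thm. 1] concerns data without outliers. In the notation of Sec. 2, it shows that with high probability no link joins two subspaces if every cluster has at least $6q$ points, $m\ge6\log N$, and

$$\alpha+\frac{\nu}{\sqrt{\log N}}\le\frac1{12\log N}.\tag{1}$$

This property does not imply correct clustering, which [2] establishes for noiseless data. Comparable guarantees for sparse subspace clustering appear in [3–5], and [6] obtains correct clustering through a post-processing step.

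Later work relaxed the affinity condition. Li and Gu [7] bound the error rate for two subspaces with affinity close to one and bounded $\sigma$. Wang et al. [8] obtain exact recovery at constant affinity for noiseless data. Liu, Wang, and Balzano [9] bound the error of the global $K$-subspaces optimum under noise.

The outliers in [1–3] are isotropic and random. More general outliers are studied in [10] for low-rank representation and in [11] for a single subspace. Robust algorithms for Gaussian mixtures [12–15] tolerate adversarial outliers, but their guarantees allow a fraction of the inliers to be misclassified. Cai and Li [16] treat arbitrary outlier nodes in block models. We know of no earlier work that determines how much noise is compatible with exact subspace clustering under adversarial outliers.

**Contributions:** We replace (1) by the sharp condition

$$\alpha+2\nu\tan(\pi\beta/4)<1.\tag{2}$$

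Under (2), the number of subspaces and every inlier label can be recovered (Thm. 1). If the inequality is reversed, no algorithm can do so, however many points it receives (Thm. 2). Thm. 3 covers the whole parameter range of (1), up to the constant, with a simple robust variant of TSC.

Several tools are borrowed. The vote in Sec. 2 is a Scheffé tournament [17]. Its efficient implementation uses the covariance estimator of Ivkov and Kothari [15], spectral filtering [18], and flattened Hermite moment tensors [19]. The idea of trading list size for arbitrary accuracy appears in [20] for mean estimation. The converse builds on the standard two-point contamination argument, see [21]. Clustering by shared neighbors goes back to [22].

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projectors onto $S_k$ and $\hat S$ are $P_k$ and $\hat P$, and $P^\perp=I-P$. The variables $g,g_0$ are independent standard Gaussians. Unnumbered constants $c,C>0$ may change from line to line.

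## 2 Problem statement and the algorithms

The inliers follow the model of [1]. The subspaces $S_1,\dots,S_L$ are deterministic, with dimensions $d_l\in[d_{\min},d_{\max}]$. The index set $\mathcal X_l$ has $n_l\ge n$ elements, $N=\sum_l n_l$, and

$$x_j=y_j+e_j,\qquad j\in\mathcal X_l .$$

Here $y_j$ is uniform on the unit sphere of $S_l$, $e_j\sim\mathcal N(0,sI)$ with $s=\sigma^2/m$, and all these vectors are independent. An adversary who knows all of them, and the subspaces, adds at most $N_0$ arbitrary vectors and orders the resulting $M$ points. We identify points with their indices when convenient.

With $\mathrm{aff}(S_k,S_l)=\|P_kP_l\|_F/\sqrt{\min(d_k,d_l)}$, we assume throughout that

$$\max_{k\ne l}\mathrm{aff}(S_k,S_l)\le\alpha,\qquad \sigma(1+\sigma)\sqrt{d_{\max}/m}\le\nu,\qquad N_0\le\beta n.$$

**Definition 1.** An algorithm achieves *exact recovery* if it returns exactly $L$ disjoint sets which, after renumbering, contain $\mathcal X_1,\dots,\mathcal X_L$, respectively.

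Nothing is required of the outliers, since they may be fresh samples from the model. Linking the points within each returned set gives the subspace detection property of [1] on the inliers, for every $q<n$.

Both algorithms below use a slack parameter $\epsilon\in(0,1/2]$ with $\beta\le1-\epsilon$. From now on, $q=(1-\epsilon/2)n$.

**The residual voting (RV) algorithm.** Let $\mathcal F$ be a family of subspaces, and set $\lambda=C_0s(m+M)$.

**Step 1:** Call $\hat S$ *admissible* if there are weights $w_j\in[0,1]$ with

$$\sum_jw_j\ge q,\qquad \Big\|\sum_jw_j\hat P^\perp x_jx_j^T\hat P^\perp\Big\|\le\lambda .$$

Select $\hat S_1,\hat S_2,\dots$ one at a time. Each is an admissible member $\hat S$ of $\mathcal F$ of least dimension, subject to $\|\hat P^\perp\hat P_k\|>\frac12\sqrt{1-\alpha^2}$ for all previously selected $\hat S_k$. Stop when none remains.

**Step 2:** Form sets $\mathcal T_k$ by assigning each $x_j$ to a $k$ that maximizes $\|\hat P_kx_j\|$.

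**Step 3:** For each data point $z$ and each $k$, take candidate sets

$$\mathcal I_k(z)\subset\{u\in\hat S_k:\|u\|=1\},\qquad \mathcal J_k(z)\subset\{u\in\hat S_k:\|u\|\le\alpha\}.$$

Assign $z$ to a $k$ that maximizes

$$V_k(z)=\min_{u'\in\mathcal J_k(z)}\ \max_{u\in\mathcal I_k(z)}\ \sum_{j\in\mathcal T_k}\operatorname{sign}\big(|\langle z-u',x_j\rangle|-|\langle z-u,x_j\rangle|\big).$$

The candidates are guesses for $P_kz$, and each point votes for the guess that leaves the smaller residual correlation. In the *exhaustive* version, $\mathcal F$ contains all subspaces and the candidate sets are the full sphere and ball. The *efficient* version uses the finite sets constructed in Appendix B.

**The robust TSC (RTSC) algorithm.**

**Step 1:** Let $\gamma_i(k)$ be the $k$th largest of the numbers $|\langle x_i,x_j\rangle|$, $j\ne i$, with $\gamma_i(k)=0$ for $k\ge M$. Let $k_i$ be the least integer $k\ge q$ with $\gamma_i(4k)<\gamma_i(k)/4$, and set

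$$\Gamma_i=\{j\ne i:|\langle x_i,x_j\rangle|\ge c_1\epsilon^2\gamma_i(k_i)\}.$$

If there is no such $k$, set $\Gamma_i=\emptyset$.

**Step 2:** Build three graphs with loops allowed, writing $H(i)$ for the neighborhood of $i$ in $H$. Join $i$ and $j$

- in $H_1$ if $|\Gamma_i\cap\Gamma_j|>q$,
- in $H_2$ if $|H_1(i)\,\triangle\,H_1(j)|\le q$,
- in $H_3$ if $|H_2(i)\cap H_2(j)|>q$.

**Step 3:** Return the connected components of $H_3$ with more than $q$ vertices.

**Choice of parameters:** RTSC needs only $n$ and $\epsilon$, as $c_1$ is an absolute constant. RV also uses $\sigma$ and the constants $\alpha,\beta,\nu,K$ of Thm. 1, which determine $\epsilon$ and $C_0$. Neither algorithm is given $L$ or the $d_l$.

## 3 Performance guarantees

**Theorem 1.** *Fix $\alpha,\beta\in[0,1)$ and $\nu>0$ satisfying (2), and fix $K\ge1$. Consider a sequence of instances with $\sigma>0$, $N\le Kn$, $N\to\infty$, and*

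$$\frac{d_{\min}}{\log N}\to\infty,\qquad\frac{d_{\max}}m\to0,\qquad\frac{n}{(1+\sigma^2)d_{\max}}\to\infty.\tag{3}$$

*(a) Against every adversary, exhaustive RV achieves exact recovery with probability tending to one.*

*(b) There is $C=C(\alpha,\beta,\nu,K)$ such that, if $n\ge m^C$, efficient RV does the same in $M^C$ arithmetic operations.*

*Proof.* See Appendices A and B.

The restriction $\beta<1$ is necessary. With $n$ outliers the adversary can simulate a further cluster, and $L$ is no longer identifiable. Condition (2) is necessary as well, up to equality.

**Theorem 2.** *Fix $\alpha,\beta\in[0,1)$ and $\nu>0$ with $\alpha+2\nu\tan(\pi\beta/4)>1$. Let $n$, $d$, and $m/d$ tend to infinity at arbitrary rates, with $\sigma(1+\sigma)\sqrt{d/m}=\nu$. For every algorithm there are two $d$-dimensional subspaces of affinity $\alpha$, with clusters of sizes $n$ and $n+1$, and an adversary adding at most $\beta n$ outliers, such that exact recovery has probability at most $1/2+o(1)$.*

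*Proof.* See Appendix C.

The next result is nonasymptotic and needs neither (3) nor a bound on $N/n$.

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $\beta\le1-\epsilon$, $n\ge C\epsilon^{-1}\log N$, and $m\ge6\log N$. Suppose that one of the following holds:*

$$\alpha+\frac\nu{\sqrt{\log N}}\le\frac{c\,\epsilon^3}{\log N},\tag{4}$$

$$\alpha+\nu+\sqrt{\frac{\log N}{d_{\min}}}\le\frac{c\,\epsilon^3}{\sqrt{\log(2N/(\epsilon n))}}.\tag{5}$$

*Then, with probability at least $1-1/N$, RTSC achieves exact recovery for every choice of the outliers. It uses $O(M^2m+M^3)$ operations.*

*Proof.* See Appendix D.

**The noiseless case:** If $\sigma=0$, one may first add noise with $\sigma=1$. Under (3), $\nu$ can then be taken arbitrarily small. Thm. 1 therefore gives exact recovery for every $\alpha<1$ and every $\beta<1$.

**The noisy case:** The optimal tradeoff between affinity and noise is linear, like (1), but contains no logarithms. If $\alpha+2\nu\le1$, every $\beta<1$ is tolerated. Otherwise the critical value of $\beta$ is $\frac4\pi\arctan\frac{1-\alpha}{2\nu}$. In particular, once $\beta$ is a positive constant, every algorithm needs $\sigma^2=O(\sqrt{m/d})$.

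The obstacle is the large norm of a noisy point. Since $\|z\|\approx\sigma$, tilting a subspace by an angle of order $1/\sigma$ changes the projection of $z$ by a constant. The adversary can simulate such a tilt for one chosen inlier. Steps 1 and 2 of RV label all but $o(n)$ inliers correctly without using (2), and Step 3 is needed for the remaining ones.

**Comparison with TSC:** For fixed $\epsilon$, (4) is (1) with a different constant, which we have not computed. For clusters of equal size, the probability bound in [1] also requires $n\gtrsim\log N$. Thm. 3 thus strengthens the conclusion of [1, Thm. 1] to exact recovery while admitting a nearly optimal number of outliers.

For bounded $N/n$ and $d_{\min}\gg\log N$, (5) is within a constant factor of $\alpha+2\nu\le1$, and RTSC needs only logarithmically many points per cluster. The exact constant costs more, since the exponent in Thm. 1(b) is very large. We do not know whether (2) can be attained in polynomial time under (3) alone.

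## Appendix A: Proof of Thm. 1(a)

In Appendices A and B, constants may depend on $\alpha,\beta,\nu,K$. Set

$$\Delta=\frac2\pi\arctan\frac{1-\alpha}{2\nu}.\tag{6}$$

Condition (2) says that $\beta<2\Delta$. Fix $\epsilon\in(0,1/2]$ with $\beta\le\min(1,2\Delta)-\epsilon$. By (3),

$$sd_{\max}\le\nu\sqrt{d_{\max}/m}\to0,\qquad s(m+M)=o(n/d_{\max}).\tag{7}$$

Let $E$ be the matrix with columns $e_j$, and $Y_k$ the matrix with columns $y_j$, $j\in\mathcal X_k$.

**Lemma 1.** *With probability tending to one, the following hold uniformly over all $k$ and all inliers $z$.*

*(i) $\|E\|^2\le8s(m+N)$ and $\|Y_k\|^2\le4n_k/d_k$.*

*(ii) $\|P_kz\|=1+o(1)$ if $z\in\mathcal X_k$, and $\|P_kz\|\le\alpha+o(1)$ otherwise. The same holds for the noiseless part of $z$. Moreover, $\omega:=\sqrt{sd_k}\,\|P_k^\perp z\|\le\nu+o(1)$.*

*(iii) Uniformly over $u,v\in\mathbb R^m$ of norm at most $3$, the empirical law of*

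$$\sqrt{d_k}\,\big(\langle P_k^\perp z+u,x_j\rangle,\ \langle v,x_j\rangle\big),\qquad j\in\mathcal X_k,$$

*is at Prokhorov distance $o(1)$ from the law of $(\omega g_0+\langle P_ku,\mathbf g\rangle,\langle P_kv,\mathbf g\rangle)$, where $\mathbf g\sim\mathcal N(0,I)$ is independent of $g_0$. This remains true with $\langle v,y_j\rangle$ in place of $\langle v,x_j\rangle$.*

*Proof.* Part (i) is the standard norm bound for matrices with independent isotropic sub-Gaussian columns [23], using $n_k/d_k\to\infty$.

For (ii), a point $j\in\mathcal X_l$ with $l\ne k$ has $\mathbb E\|P_ky_j\|^2=\|P_kP_l\|_F^2/d_l\le\alpha^2$. Since $d_{\min}/\log N\to\infty$, concentration on the sphere gives $\|P_ky_j\|\le\alpha+o(1)$ for all such $j,k$. Gaussian concentration gives $\|P_ke_j\|\le2\sqrt{sd_k}=o(1)$ and $\|e_j\|\le(1+o(1))\sigma$ for all $j,k$. This proves (ii).

For (iii), condition on $z$ and omit it from $\mathcal X_k$. The variables $\xi_j=\sqrt{d_k}\langle P_k^\perp z,x_j\rangle$ are i.i.d. $\mathcal N(0,\omega^2)$ and independent of the $y_j$. Intersections of two halfspaces in the variables $(\xi_j,y_j)\in\mathbb R\times S_k$ have VC dimension $O(d_k)$. By the VC inequality [23], with probability at least $1-N^{-3}$, the empirical distribution function of

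$$\big(\xi_j+\sqrt{d_k}\langle u,y_j\rangle,\ \sqrt{d_k}\langle v,y_j\rangle\big)$$

is within $C\sqrt{(d_k+\log N)/n}=o(1)$ of its expectation, for all $u,v$. Take a union bound over $z$ and $k$. Two-dimensional marginals of $\sqrt{d_k}\,y_j$ converge to Gaussian ones. Finally, by (i) and (7), $\sqrt{d_k}\langle u,e_j\rangle$ and $\sqrt{d_k}\langle v,e_j\rangle$ have empirical mean square $o(1)$, uniformly in $u,v$. ∎

The Gaussian laws in (iii) form a relatively compact family. Passing to subsequences therefore shows that empirical means of a bounded function are uniformly approximated by Gaussian means, provided the function is almost surely continuous under every limit law. We use (iii) in this form.

We work on the event of Lemma 1 and prove exact recovery under two requirements. The constant $\delta>0$ is fixed in Step 3 below.

- **(R1)** For a constant $C_1$ and each $k$, $\mathcal F$ contains a $d_k$-dimensional subspace with $\|\hat P^\perp P_k\|^2\le C_1sd_k$.
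- **(R2)** For each inlier $z$ and each $k$, there is a vector $u^\circ$ with $\|u^\circ-P_kz\|\le3\delta$ that lies in $\mathcal I_k(z)$ if $z\in\mathcal X_k$, and in $\mathcal J_k(z)$ otherwise.

The exhaustive version satisfies (R1) trivially. It satisfies (R2) by Lemma 1(ii) and (8) below.

**Step 1 (the subspaces):** Take $C_0=8C_1+16$. By Lemma 1(i), the subspace in (R1) is admissible, with $w$ the indicator of $\mathcal X_k$.

Conversely, let $\hat S$ be admissible. The inliers carry weight at least $q-N_0\ge\epsilon n/2$, so some $\mathcal X_k$ carries weight at least $\epsilon n_k/(2K)$. By Lemma 1(iii), for every unit $v\in S_k$, at most $\epsilon n_k/(4K)$ of its points have $\sqrt{d_k}|\langle v,y_j\rangle|<c$. Hence $\sum_{\mathcal X_k}w_jy_jy_j^T\succeq c(n/d_k)P_k$, and

$$c\,(n/d_k)\|\hat P^\perp P_k\|^2\le2\lambda+2\|E\|^2=o(n/d_{\max}).$$

Every admissible subspace therefore has $\|\hat P^\perp P_k\|=o(1)$ for some $k$, and then $\dim\hat S\ge d_k$.

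For $k\ne l$ we have $\|P_k^\perp P_l\|_F^2\ge(1-\alpha^2)d_l$, so $\|P_k^\perp P_l\|\ge\sqrt{1-\alpha^2}$. Suppose inductively that the projectors selected so far are within $o(1)$ of distinct $P_l$. For every index not yet represented, the subspace in (R1) is eligible for selection.

Any eligible $\hat S$ has $\|\hat P^\perp P_k\|=o(1)$ for some $k$, and the selection constraint forces $k$ to be unrepresented. For the selected $\hat S$, minimality gives $\dim\hat S=d_k$, and hence $\|\hat P-P_k\|=o(1)$. The procedure thus stops after exactly $L$ selections. After renumbering,

$$\dim\hat S_k=d_k,\qquad\|\hat P_k-P_k\|=o(1).\tag{8}$$

**Step 2 (almost all labels):** We have $\sum_j\|\hat P_ke_j\|^2\le d_k\|E\|^2=o(n)$, and $L\le K$. So all but $o(n)$ inliers satisfy $\max_k\|\hat P_ke_j\|=o(1)$. By (8) and Lemma 1(ii), these inliers are assigned correctly. Since the $\mathcal T_k$ are disjoint,

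$$|\mathcal T_k\triangle\mathcal X_k|+|\mathcal T_l\triangle\mathcal X_l|\le N_0+o(n),\qquad k\ne l.\tag{9}$$

**Step 3 (the vote):** For $\rho>0$, the sign of $|\omega g_0+\rho g|-|\omega g_0|$ is that of $g(\rho g+2\omega g_0)$. It is positive when $2\omega|g_0|<\rho|g|$, and symmetrically distributed otherwise. Its mean is therefore $\frac2\pi\arctan\frac\rho{2\omega}$, which is at least $\Delta$ for $\rho\ge1-\alpha$ and $0\le\omega\le\nu$.

Now add a centered variable $\zeta$ of standard deviation at most $3\delta$ inside both absolute values. The sign can change only if

$$\big||\omega g_0+\rho g|-|\omega g_0|\big|\le2\sqrt\delta\qquad\text{or}\qquad|\zeta|>\sqrt\delta .$$

This has probability at most $C\sqrt\delta$, whatever the dependence of $\zeta$ on $g,g_0$. Fix $\delta$ so that the mean sign remains at least $\Delta-\epsilon/8$.

Fix an inlier $z$ and an index $k$. Let $u^\circ$ be as in (R2), and let $u^\times$ be any member of the other candidate set. Apply Lemma 1(iii) with $u=P_kz-u^\circ$ and $v=u^\circ-u^\times$. By (8), $\rho=\|P_kv\|\ge1-\alpha-o(1)$. The preceding calculation gives, uniformly in $z$ and $u^\times$,

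$$\sum_{j\in\mathcal X_k}\operatorname{sign}\big(|\langle z-u^\times,x_j\rangle|-|\langle z-u^\circ,x_j\rangle|\big)\ge(\Delta-\epsilon/4)\,n_k\ge(\Delta-\epsilon/4)\,n .$$

For $z\in\mathcal X_l$ and $k\ne l$, use $u^\circ$ in the maximum defining $V_l(z)$ and in the minimum defining $V_k(z)$. Then

$$V_l(z)\ge(\Delta-\epsilon/4)n-|\mathcal T_l\triangle\mathcal X_l|,\qquad V_k(z)\le-(\Delta-\epsilon/4)n+|\mathcal T_k\triangle\mathcal X_k|.$$

By (9), $V_l(z)-V_k(z)\ge(2\Delta-\epsilon/2-\beta-o(1))n>0$. Every inlier is labeled correctly. ∎

## Appendix B: Proof of Thm. 1(b)

Admissibility is a semidefinite feasibility problem, and Appendix A tolerates a constant-factor error in $\lambda$. It therefore suffices to construct, in polynomial time, sets satisfying (R1) and (R2). We use the main theorem of [15] in the following form.

**Fact** (Ivkov and Kothari). *For each $a\in(0,1)$ there are constants $C_a,c_a>0$ and a randomized algorithm with the following property. Its input is an i.i.d. Gaussian sample in $\mathbb R^m$ of size $M_0\ge m^{C_a}$, in which an adversary has replaced all but $aM_0$ points. In time $M_0^{C_a}$ it returns at most $C_a$ Gaussian distributions. With probability at least $1/2$, one of them is within total variation distance $1-c_a$ of the true one.*

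**Step 1 (the family $\mathcal F$):** For each $d\in\{1,\dots,m\}$, draw independent chi variables $\chi_j$ with $d$ degrees of freedom and independent $\tilde e_j\sim\mathcal N(0,sI)$. Set

$$x_j'=\frac{\chi_j}{\sqrt d}\,x_j+\big(2-\chi_j^2/d\big)_+^{1/2}\,\tilde e_j .$$

Distribute these points at random among $b=\lceil\log n\rceil$ batches, and pad each with zeros to size $\lceil4Kn/b\rceil$. Apply the Fact to each batch with $a=1/(9K)$. For every covariance matrix returned, add the span of its top $d$ eigenvectors to $\mathcal F$.

Fix $k$ and consider $d=d_k$. With probability tending to one, $\max_j|\chi_j/\sqrt d-1|=o(1)$. For $j\in\mathcal X_k$, the vector $\chi_jy_j$ is standard Gaussian on $S_k$. Given any value $\chi_j\le\sqrt{2d}$, the noise in $x_j'$ is $\mathcal N(0,2sI)$. These points therefore coincide, with probability tending to one, with an i.i.d. sample from

$$\mathcal N(0,\Sigma),\qquad\Sigma=P_k/d+2sI.$$

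With probability tending to one, every batch has at most $4Kn/b$ points before padding, at least $n/(2b)$ of them from $\mathcal X_k$. The Gaussian samples in different batches are independent, and the Fact holds against the worst replacement for each sample. Hence all batches fail with probability at most $2^{-b}+o(1)$.

Let $\hat\Sigma$ be a successful covariance, and let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. The two Gaussian densities $f,\hat f$ satisfy

$$c_a\le\int\sqrt{f\hat f}\le\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}.$$

Each factor is at most one, so $\mu_i\in[1/C,C]$ and $\sum_i(\mu_i-1)^2\le C$. Consequently the top $d$ eigenvalues of $\hat\Sigma$ are at least $c/d$, and

$$\|P_k^\perp\hat\Sigma P_k^\perp\|\le Cs,\qquad\|P_k^\perp\hat\Sigma P_k\|_F\le C\sqrt{s/d}.$$

Let $U$ hold the top $d$ orthonormal eigenvectors, and let $D$ be the diagonal matrix of their eigenvalues. From $U=\hat\Sigma UD^{-1}$ we get

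$$\|P_k^\perp U\|_F\le C\sqrt{sd}+Csd\,\|P_k^\perp U\|_F .$$

By (7), this yields

$$\|P_k^\perp U\|_F^2\le C_1sd=o(1).\tag{10}$$

As the two subspaces have equal dimension, (R1) follows.

Steps 1 and 2 of RV can now be run. They give $\hat S_k$ and $\mathcal T_k$ with $|\mathcal X_k\setminus\mathcal T_k|=o(n)$ and $|\mathcal T_k|\le(2-\epsilon+o(1))n_k$. The construction below is carried out for every member of $\mathcal F$ of dimension $d=\dim\hat S_k$, and the resulting lists are pooled. We analyze the member with basis $U$ satisfying (10).

**Step 2 (a test polynomial):** Choose $R$ with $\mathrm P[(\nu+1)|g_0|\ge\delta R]\le\epsilon/32$. Polynomials are dense in Gaussian $L^2$. Approximating the normalized indicator of $[R,\infty)$ and squaring gives a polynomial $p\ge0$ and a number $H$ such that

$$\mathbb E\,p(g)=1,\qquad\mathbb E\big[\min(p(g),H)\,1\{g\ge R\}\big]\ge1-\epsilon/16 .$$

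For all $\rho\ge\delta$ and $\omega\le\nu+1$, it follows that

$$\mathbb E\big[\min(p(g),H)\,1\{\omega g_0+\rho g>0\}\big]\ge1-\epsilon/8.\tag{11}$$

Let $J$ be the degree of $p$. Then $p-1$ is a fixed linear combination of the orthonormal Hermite polynomials $h_1,\dots,h_J$.

**Step 3 (filtering):** Let $\mathbf H_i$ be the normalized Hermite tensor of order $i$ on $\mathbb R^d$, so that $\langle\mathbf H_i(x),v^{\otimes i}\rangle=h_i(\langle x,v\rangle)$ for unit $v$. The stacked vector $\Phi=(\mathbf H_1,\dots,\mathbf H_J)$ satisfies $\mathbb E\,\Phi\Phi^T\preceq I$ under $\mathcal N(0,I)$. Set

$$a_j=(1/d+2s)^{-1/2}U^Tx_j',\qquad\Phi_j=\Phi(a_j).$$

We claim that

$$\sum_{j\in\mathcal X_k}\Phi_j\Phi_j^T\preceq2n_kI.\tag{12}$$

To see this, take the orthonormal Hermite basis of the polynomials of degree at most $J$ under $\mathcal N(0,\Sigma)$. Its empirical Gram matrix has expected squared Frobenius distance at most $C(m+1)^{2J}/n=o(1)$ from the identity. So, with probability tending to one, the empirical mean of $f(x_j')^2$ is at most $(1+o(1))\mathbb Ef^2$ for all such polynomials $f$ simultaneously. This covers polynomials that depend on the data through $U$.

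Next, the linear map defining $a_j$ sends $\mathcal N(0,\Sigma)$ to $\mathcal N(0,I-Q)$, where $Q=U^TP_k^\perp U/(1+2sd)\succeq0$. By (10), $\operatorname{tr}Q=o(1)$. The density of $\mathcal N(0,I-Q)$ relative to $\mathcal N(0,I)$ is thus at most $\det(I-Q)^{-1/2}=1+o(1)$. This proves (12).

Put $B=32H/\epsilon$ and start with $w_j=1$ on $\mathcal T_k$. While $\|\sum_jw_j\Phi_j\Phi_j^T\|>B|\mathcal T_k|$, take a top unit eigenvector $A$ and multiply each nonzero $w_j$ by

$$1-\langle A,\Phi_j\rangle^2\big/\max_{i:\,w_i>0}\langle A,\Phi_i\rangle^2 .$$

Each round sets a weight to zero, so there are at most $M$ rounds. By (12), at most a fraction $2n_k/(B|\mathcal T_k|)$ of the weight removed in any round comes from $\mathcal X_k$. Thus $\mathcal X_k$ loses at most $\epsilon n_k/(16H)$ in total. At termination, Cauchy–Schwarz gives

$$\Big\|\sum_{j\in\mathcal A}w_j\Phi_j\Big\|\le\sqrt B\,|\mathcal T_k|\qquad\text{for every }\mathcal A\subset\mathcal T_k.\tag{13}$$

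**Step 4 (the candidates):** Fix an inlier $z$ and put $u^*=UU^TP_kz$. Then $\|u^*\|\le2$ and $\|u^*-P_kz\|=o(1)$. For a guess $u_0$ in the range of $U$, define $r_j=\sqrt d\,\langle z-u_0,x_j\rangle$ and the computable tensors

$$\mathbf M_i^\pm=\frac1{|\mathcal T_k|}\sum_{j\in\mathcal T_k:\ \pm r_j>0}w_j\mathbf H_i(a_j),\qquad1\le i\le J .$$

Suppose $u^*-u_0=\rho\,Uv$ with $\|v\|=1$ and $\delta\le\rho\le2$, and put $t_j=\langle a_j,v\rangle$. The matrix with columns $x_j'-x_j$, $j\in\mathcal X_k$, has norm $o(\sqrt{n/d})$. This follows from the concentration of the $\chi_j$, from (7), and from Lemma 1(i), whose noise bound also applies to the $\tilde e_j$. Hence $t_j-\sqrt d\langle Uv,x_j\rangle$ has empirical mean square $o(1)$ on $\mathcal X_k$.

By Lemma 1(iii) and (10), the empirical law of $(r_j,t_j)$ on $\mathcal X_k$ is then uniformly within $o(1)$ of the law of $(\omega g_0+\rho g,g)$. Using (11), the bound on the lost weight, and $p\ge0$, we obtain for either sign

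$$\sum_{j\in\mathcal T_k:\ \pm r_j>0}w_j\,p(\pm t_j)\ge(1-\epsilon/4)\,n_k .$$

The total weight is at most $|\mathcal T_k|\le(2-\epsilon+o(1))n_k$. Therefore

$$\sum_{\pm}\ \sum_{j\in\mathcal T_k:\ \pm r_j>0}w_j\big(p(\pm t_j)-1\big)\ge\frac\epsilon5|\mathcal T_k| .$$

Expanding $p-1$ shows that some $\mathbf M=\mathbf M_i^\pm$ has $|\langle\mathbf M,v^{\otimes i}\rangle|\ge c$. View $\mathbf M$ as a $d\times d^{i-1}$ matrix. Then $\|\mathbf M^Tv\|\ge c$, while $\|\mathbf M\|_F^2\le B$ by (13). In any singular value decomposition, some left singular vector $\ell$ must therefore satisfy $|\langle\ell,v\rangle|\ge c_0:=c/\sqrt B$. For the appropriate sign,

$$\|u^*-(u_0\pm c_0\delta\,U\ell)\|^2\le\rho^2-2c_0^2\delta\rho+c_0^2\delta^2\le\rho^2-c_0^2\delta^2 .$$

Start at $u_0=0$ and branch over all tensors, singular vectors, and signs, to depth $\lceil4/(c_0\delta)^2\rceil$. Each node has at most $4Jd$ children and the depth is constant, so the tree has polynomial size. By the last display, some node lies within $\delta$ of $u^*$.

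For each node, put a nearest point of the unit sphere of $\hat S_k$ into $\mathcal I_k(z)$. Put the nearest point of the ball of radius $\alpha$ in $\hat S_k$ into $\mathcal J_k(z)$. By (8) and Lemma 1(ii), the appropriate set contains a vector within $2\delta+o(1)$ of $P_kz$. This is (R2). ∎

## Appendix C: Proof of Thm. 2

The hypothesis says that $2\Delta<\beta$, with $\Delta$ as in (6). We also have $\sigma\to\infty$, $sd\to0$, and $\sigma\sqrt{sd}\to\nu$. We construct one data set with two explanations that disagree about one inlier.

**Step 1 (the ambiguous point):** Let $U_1,W\in\mathbb R^{m\times d}$ have orthonormal columns and orthogonal ranges. Set $U_2=\alpha U_1+\sqrt{1-\alpha^2}\,W$, and let $S_k$ be the range of $U_k$. The affinity of $S_1$ and $S_2$ is $\alpha$.

Draw $a$ uniformly from the unit sphere of $\mathbb R^d$ and, independently, $e\sim\mathcal N(0,sI)$. The vector $v=U_1a-U_2a$ satisfies $\|P_1v\|=\|P_2v\|=1-\alpha$. Let $Q$ be the reflection across $v^\perp$, and set

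$$z_1=U_1a+e,\qquad z_2=Qz_1=U_2a+Qe .$$

Then $z_k$ has the law of an inlier from $S_k$. In probability,

$$\|z_1\|=\|z_2\|=(1+o(1))\sigma,\qquad z_1-z_2=\Big(1+\frac{2\langle v,e\rangle}{\|v\|^2}\Big)v=(1+o(1))v .$$

The unit vector $u$ along $z_1+z_2$ is orthogonal to $v$. It has $\|P_ku\|\to0$ in probability, because $\|P_k(z_1+z_2)\|\le2+o(1)$ while $\|z_1+z_2\|\to\infty$.

Let $R$ be the rotation of the plane spanned by $u,v$ that maps $z_2$ to $z_1$, extended by the identity. For every $y$,

$$\|y-Ry\|=\frac{\|z_1-z_2\|}{\|z_1\|}\Big(\frac{\langle v,y\rangle^2}{\|v\|^2}+\langle u,y\rangle^2\Big)^{1/2}.$$

If $y$ is independent and uniform on the unit sphere of $S_k$, the conditional law of $\|y-Ry\|/(2\sqrt s)$ given $(a,e)$ therefore converges, in probability, to the law of $(1-\alpha)|g|/(2\nu)$.

**Step 2 (coupling the other points):** Given $(a,e)$, generate $n$ independent pairs $(x,x')$ for each $k=1,2$. For each pair, draw $y$ as above and couple $x\sim\mathcal N(y,sI)$ maximally with $x'\sim\mathcal N(Ry,sI)$. Given $y$, they differ with probability $\mathrm P[|g_0|\le\|y-Ry\|/(2\sqrt s)]$. Averaged over $y$, this tends to

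$$\mathrm P\big[|g_0|\le(1-\alpha)|g|/(2\nu)\big]=\Delta .$$

With probability tending to one, the number of unequal pairs is thus $(2\Delta+o(1))n\le\beta n$.

**Step 3 (two explanations):** The data consist of $z_1$, all points $x$, and those $x'$ that differ from their partners. Apply an independent Haar orthogonal matrix $O$ to all of them and order them at random.

In the first explanation the subspaces are $OS_1,OS_2$. The inliers are the points $Ox$ together with $Oz_1$, which belongs to the first cluster.

In the second explanation the subspaces are $ORS_1,ORS_2$. The inliers are the points $Ox'$ together with $Oz_1=ORz_2$, which belongs to the second cluster. This is also an instance of the model: $z_2$ and the vectors $R^{-1}x'$ are independent inliers from $S_1,S_2$, and $OR$ is Haar distributed and independent of them.

In either explanation, the adversary draws the remaining points from their conditional law, and adds none if there are more than $\beta n$. With probability tending to one, the two data sets then coincide, and some pair in the first cluster has $x=x'$ because $\beta<1$. Exact recovery must group that point with $Oz_1$ in the first explanation and separate the two in the second.

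The two success probabilities therefore sum to at most $1+o(1)$. One of them is at most $1/2+o(1)$, and averaging over the Haar matrix yields deterministic subspaces with this bound. ∎

## Appendix D: Proof of Thm. 3

All constants here are absolute. Fix $i\in\mathcal X_l$ and condition on $x_i$. For $j\in\mathcal X_l\setminus\{i\}$, set

$$G(\tau)=\mathrm P\big[|\langle x_i,x_j\rangle|\ge\tau\,\big|\,x_i\big],\qquad\varsigma^2=\mathbb E\big[\langle x_i,x_j\rangle^2\,\big|\,x_i\big]=\frac{\|P_lx_i\|^2}{d_l}+s\|x_i\|^2 .$$

Let $F(\tau)$ count the $j\in\mathcal X_l\setminus\{i\}$ with $|\langle x_i,x_j\rangle|\ge\tau$.

**Step 1 (correlations within a cluster):** We first show that, for all $t,\tau>0$,

$$G(t\varsigma)\le t^{-2},\qquad1-G(t\varsigma)\le Ct,\qquad G(\tau/4)\ge\tfrac15\sqrt{G(\tau)}.\tag{14}$$

The first bound is Chebyshev's inequality. For the others, write $\langle x_i,x_j\rangle=A+B$ with $A=\langle x_i,y_j\rangle$ and $B=\langle x_i,e_j\rangle$. These are independent and symmetric, $B$ is Gaussian, and $A$ is a multiple of one coordinate of a uniform unit vector.

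If $B$ has the larger variance, the second bound follows from its density. Otherwise rescale so that $A$ has variance one. In every dimension, the law of $A$ restricted to $[-\frac12,\frac12]$ has density at most $C$. A centered Gaussian density of any variance is at most $C$ outside $(-\frac14,\frac14)$. Hence $A+B$ has density at most $C$ on $[-\frac14,\frac14]$, which proves the second bound.

Let $G_A,G_B$ be the two-sided tails of $A,B$. The function $G_B$ is log-concave with $G_B(0)=1$, so $G_B(t/2)\ge\sqrt{G_B(t)}$. The same holds for $G_A$ when $d_l\ge3$. When $d_l\le2$, $G_A(t)>0$ implies $G_A(t/2)\ge2/3$. The third bound now follows from

$$G(\tau/4)\ge\tfrac12\max\{G_A(\tau/4),G_B(\tau/4)\},\qquad G(\tau)\le2\max\{G_A(\tau/2),G_B(\tau/2)\}.$$

By the quantile transform, $F(\tau)$ counts how many of $n_l-1$ independent uniform variables fall below $G(\tau)$. Apply Chernoff's bound at the multiples of $1/(n_l-1)$ and use monotonicity. With probability at least $1-N^{-4}$, for all $\tau$,

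$$\tfrac12(n_l-1)G(\tau)-C\log N\le F(\tau)\le2(n_l-1)G(\tau)+C\log N,\tag{15}$$

and the same holds for $n_l-1-F$ with $1-G$ in place of $G$. Together with (14), this gives $c_2\in(0,1)$ such that

$$F(c_2\epsilon\varsigma)\ge(1-\epsilon/8)\,n_l.\tag{16}$$

Set $c_1=c_2/360$.

**Step 2 (correlations across clusters):** We show that, with probability at least $1-N^{-4}$,

$$\text{at most }\epsilon n/8\text{ inliers }j\notin\mathcal X_l\text{ have }|\langle x_i,x_j\rangle|\ge c_1c_2\epsilon^3\varsigma.\tag{17}$$

Each concentration bound below fails with probability at most $N^{-10}$ for a suitable $C$. Either hypothesis makes $s\log N$ small. Thus $\|P_lx_i\|\ge1-|\langle y_i,e_i\rangle|\ge1/2$, and $\varsigma\ge1/(2\sqrt{d_l})$. Also $\|e_i\|\le C\sigma$, since $m\ge6\log N$.

Assume (4), and let $j\in\mathcal X_k$ with $k\ne l$. As in [1], spherical concentration gives

$$\|P_ky_i\|\le C\alpha\sqrt{d_k\log N/d_l},\qquad|\langle y_i,y_j\rangle|\le C\|P_ky_i\|\sqrt{\log N/d_k}.$$

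The three terms of $\langle x_i,x_j\rangle$ that involve noise total at most $C\sigma(1+\sigma)\sqrt{\log N/m}$. Hence

$$|\langle x_i,x_j\rangle|\le C\big(\alpha\log N+\nu\sqrt{\log N}\big)/\sqrt{d_l},$$

and (17) follows when the constant in (4) is small.

Assume (5) instead. Concentration gives $\|P_ky_i\|\le\alpha\sqrt{d_k/d_l}+C\sqrt{\log N/d_l}$ and $\|P_ke_i\|\le C\sqrt{sd_k}$. Given $x_i$, the variable $\langle x_i,x_j\rangle$ is sub-Gaussian with variance proxy

$$\frac{\|P_kx_i\|^2}{d_k}+s\|x_i\|^2\le\frac C{d_l}\Big(\alpha+\nu+\sqrt{\log N/d_{\min}}\Big)^2 .$$

When the constant in (5) is small, each $j$ exceeds the level in (17) with probability at most $\epsilon n/(16N)$. These events are conditionally independent, so Chernoff's bound gives (17).

By a union bound, (15)–(17) hold for all inliers with probability at least $1-1/N$. This event does not involve the outliers, and the rest of the proof is deterministic.

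**Step 3 (the thresholds):** Put $k^*=\lceil(1-\epsilon/2)n_l\rceil\ge q$. By (16), $\gamma_i(k^*)\ge c_2\epsilon\varsigma$. By (17), at most $n_l+N_0+\epsilon n/8<4k^*$ points have correlation at least $c_2\epsilon\varsigma/4$ with $x_i$. Hence $k_i\le k^*$, and $\tau:=\gamma_i(k_i)\ge c_2\epsilon\varsigma$.

Since $k_i\ge q$, (17) and the definition of $k_i$ give

$$F(\tau)\ge k_i-N_0-\epsilon n/8\ge3\epsilon k_i/8,\qquad F(\tau/4)<4k_i .$$

By (15) and the lower bound on $n$, we get $(n_l-1)G(\tau)\ge\epsilon k_i/8$ and $(n_l-1)G(\tau/4)\le9k_i$. Then (14) yields $\frac15\sqrt{G(\tau)}\le72\,G(\tau)/\epsilon$. So $\sqrt{G(\tau)}\ge\epsilon/360$, and $\tau\le360\,\varsigma/\epsilon$.

The threshold $c_1\epsilon^2\tau$ therefore lies between $c_1c_2\epsilon^3\varsigma$ and $c_2\epsilon\varsigma$. By (16) and (17), $\Gamma_i$ misses at most $\epsilon n_l/8$ points of $\mathcal X_l$ and contains at most $\epsilon n/8$ other inliers.

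**Step 4 (the graphs):** Two inliers of the same cluster $\mathcal X_l$, equal or not, have $|\Gamma_i\cap\Gamma_j|\ge(1-\epsilon/4)n_l>q$. Two inliers of different clusters have $|\Gamma_i\cap\Gamma_j|\le N_0+\epsilon n/4\le q$. So for $i\in\mathcal X_l$, the inliers in $H_1(i)$ are exactly $\mathcal X_l$.

It follows that $|H_1(i)\triangle H_1(j)|$ is at most $N_0\le q$ within a cluster, and at least $2n>2q$ across clusters. Each cluster is thus a clique in $H_2$. By the triangle inequality, $H_2(i)$ meets at most one cluster, for every vertex $i$ including the outliers. Call this cluster the type of $i$.

Vertices adjacent in $H_3$ have more than $q\ge N_0$ common $H_2$-neighbors. One of these is an inlier, so the two vertices have the same type. Each $\mathcal X_l$ is a clique in $H_3$ whose vertices have type $\mathcal X_l$. The clusters therefore lie in $L$ distinct components, each with more than $q$ vertices. Every other component consists of at most $N_0\le q$ outliers and is discarded.

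The Gram matrix costs $O(M^2m)$ operations, and the remaining steps cost $O(M^3)$. ∎
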